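\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\nm}[1]{\left\|#1\right\|_\infty}
\newcommand{\cond}{\operatorname{cond}_\infty}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bC}{\bm{C}}
\newcommand{\bG}{\bm{G}}\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}\newcommand{\bP}{\bm{P}}\newcommand{\bV}{\bm{V}}
\newcommand{\bu}{\bm{u}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cS}{\mathcal{S}}

\begin{document}
\begin{frontmatter}

\title{Sharp maximum norm bounds for preconditioning complex symmetric
linear systems with diagonally dominant parts}
\author{Claude}
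\date{Autonomous unpublished manuscript}

\begin{abstract}
The size independent bounds known for the modified Hermitian and
skew-Hermitian splitting (MHSS) are shown to fail in the maximum norm, and the
loss is determined. The matrices considered are $\bA=\bB+\ii\bC$ of order $N$,
where $\bB$ and $\bC$ are real, symmetric and diagonally dominant with
nonnegative diagonal, and $\bB+\bC$ is nonsingular. The supremum of
$\lmin(\bB+\bC)\nm{\bA^{-1}}$ has exact order $N^{\alpha}$, with
$\alpha=(2-\sqrt2)/4$. Every smaller exponent is reached by sparse M-matrices
$\bB$, $\bC$ whose condition numbers do not grow with $N$, and for these no
real left preconditioner brings the maximum norm condition number below that
power of $N$. For bounded spectral condition number, slightly more than
$(1-\sin\frac\pi8)\log_2N$ steps of MHSS reduce the error in the maximum norm,
and no smaller constant works for every such bound. Krylov methods with the
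exact MHSS preconditioner also need order $\log N$ iterations in the worst case.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the $N\times N$ complex linear system $\bA\bm{x}=\bm{b}$
with $\bA=\bB+\ii\bC$, where $\bB$ and $\bC$ are real symmetric positive
semidefinite and $\bM=\bB+\bC$ is positive definite. In networks of resistors
and capacitors, and in the usual difference schemes for a scalar complex
conductivity, $\bB$ and $\bC$ are also diagonally dominant. The unknowns are
then potentials, and an error bound valid at every node is a bound in the
maximum norm.

A standard solver is the MHSS iteration of Bai, Benzi and
Chen~\cite{BBC10,BBC11}. Bertolazzi and Frego~\cite{BF} use one step of it,
that is the matrix $(1+\ii)\bM$, to precondition COCG~\cite{VM} and
COCR~\cite{SZ}, and they approximate $\bM^{-1}$ by a real polynomial in $\bM$.
The iteration matrix has spectral radius at most $\sqrt2/2$. From this they
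infer an iteration count independent of $N$, and they prove that the
preconditioned matrix has condition number at most $9$ in a norm that depends
on $\bA$ \cite[Remark~1.3, Corollary~2.2]{BF}. Their scaling and their rounding
error analysis, on the other hand, use the maximum norm. It is natural to ask
whether the size independent bounds can be carried over to that norm, at least
for well conditioned and diagonally dominant $\bB$ and $\bC$.

For one strictly diagonally dominant matrix the maximum norm of the inverse is
bounded independently of $N$ by Varah's inequality~\cite{Varah}; see
also~\cite{HLW}. However, $\bB+\ii\bC$ need not be diagonally dominant, and it
has long been known that a passive RC network can have voltage gain above
one~\cite{Epstein}. Green functions of networks with complex weights are
studied in~\cite{MW}. In the continuous setting, elliptic equations with complex
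coefficients can have unbounded solutions~\cite{MNP,Frehse}, and their $L^p$
theory rests on an angle condition called $L^p$-dissipativity or
$p$-ellipticity~\cite{LP,CM,CD}. Recent lower bounds for iterative
solvers~\cite{DEM,CEMMU} concern the Euclidean norm, in which well conditioned
systems of the present type take a bounded number of iterations. Norm
equivalence turns the Euclidean estimates into maximum norm estimates at the
price of a factor $\sqrt N$. To our knowledge, the true dependence on $N$ has
not been determined before.

The aim here is to determine it for diagonally dominant $\bB$ and $\bC$. The
answer involves the two constants
\[
  \alpha=\sin^2\frac\pi8=\frac{2-\sqrt2}{4}=0.1464\ldots,\qquad
  c_\star=1-\sin\frac\pi8=0.6173\ldots
\]
The worst value of $\lmin(\bM)\nm{\bA^{-1}}$ has exact order $N^\alpha$. For
every $\eta>0$, growth like $N^{\alpha-\eta}$ occurs with sparse M-matrices whose
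condition numbers are bounded in terms of $\eta$ alone. On these systems every
real left preconditioner, polynomial or not, leaves a maximum norm condition
number of at least $N^{\alpha-\eta}$, while the preconditioner of~\cite{BF}
achieves $O(N^\alpha)$. Several steps of MHSS do restore a bounded condition
number, and the threshold is $c_\star\log_2N$ steps: any larger constant
suffices when the spectral condition number of $\bM$ is bounded, and any smaller
one fails for some such bound. All the lower bounds are worst case statements
for large $N$.

The upper bounds start from the angle condition of~\cite{LP,CM,CD}. Transcribed
to matrices, it gives every exponent above $\alpha$, and a weak type argument is
added to reach $\alpha$ itself. The failure of that condition does not by itself
make an inverse large, so the main work lies in the examples. They share with
\cite{MNP,Frehse} the idea of a solution with rotating phase, and they use
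truncated exponentials as approximate eigenvectors, a familiar device for
Toeplitz matrices~\cite{TE}.

The material is arranged as follows. Section~\ref{sec:mhss} fixes the notation.
Section~\ref{sec:inverse} finds the order of the inverse, and
Section~\ref{sec:ring} builds the sparse examples. Section~\ref{sec:real} treats
real preconditioners, and Section~\ref{sec:steps} counts the iterations of MHSS
and of Krylov methods. Section~\ref{sec:stab} deals with rounding errors and
Section~\ref{sec:concl} draws the conclusions.

\subsection{The MHSS iteration and the classes of matrices}\label{sec:mhss}

With $\omega=(1+\ii)/2$, the preconditioner and the iteration matrix
of~\cite{BF} are
\begin{equation}\label{eq:G}
  \bP=(1+\ii)\bM,\qquad
  \bG=\bI-\bP^{-1}\bA=\bM^{-1}(\omega\bB+\bar\omega\bC).
\end{equation}
The eigenvalues of $\bG$ lie on the segment from $\bar\omega$ to $\omega$. After
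$n$ steps the initial error is multiplied by $\bG^n$. If $n$ steps are used as a
preconditioner, the preconditioned matrix is $\bI-\bG^n$. The notation
$\cond(\bm{X})=\nm{\bm{X}}\nm{\bm{X}^{-1}}$ is used throughout.

\begin{definition}
A real symmetric matrix $\bH$ is \emph{dominant} if
$H_{ii}\ge\sum_{j\ne i}|H_{ij}|$ for all $i$. For $\kappa\ge4$:
\begin{itemize}
\item $\cD_N$ is the set of pairs $(\bB,\bC)$ of dominant matrices of order $N$
      with $\bM$ nonsingular;
\item $\cD_N(\kappa)$ is the subset for which the eigenvalues of $\bM$ lie in
      $[1/\kappa,1]$;
\item $\cS_N(\kappa)$ is the set of pairs in $\cD_N$ with $\nm{\bM}\le1$ such
      that each of $\bB$, $\bC$ has nonpositive off-diagonal entries, at most
      seven nonzero entries per row, and all row sums at least $1/\kappa$.
\end{itemize}
\end{definition}

Gershgorin's theorem gives $\cS_N(\kappa)\subset\cD_N(\kappa)$. Varah's
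inequality states that $\nm{\bH^{-1}}\le1/\min_i(H_{ii}-\sum_{j\ne i}|H_{ij}|)$
when the minimum is positive. Hence, on $\cS_N(\kappa)$,
\begin{equation}\label{eq:varah}
  \nm{\bB^{-1}},\ \nm{\bC^{-1}},\ \nm{\bM^{-1}},\ \nm{\bG}\le\kappa,
  \qquad \nm{\bA}\le1 .
\end{equation}

\section{The inverse of the complex matrix}\label{sec:inverse}

The upper bound is proved for a general combination of $\bB$ and $\bC$, because
it will also be applied to the resolvent of $\bG$.

\begin{lemma}\label{lem:upper}
Let $(\bB,\bC)\in\cD_N$, $0<\theta<\pi/2$ and $p=1/\sin^2(\theta/2)$. If
$\zeta_1,\zeta_2$ are nonzero complex numbers with
$|\arg(\zeta_1/\zeta_2)|\le2\theta$, then
\[
  \nm{(\zeta_1\bB+\zeta_2\bC)^{-1}}\le
  \frac{K(\theta)\,N^{1/p}}{\lmin(\bM)\min\{|\zeta_1|,|\zeta_2|\}},
  \qquad K(\theta)=\frac{p\,2^p}{\cos\theta}.
\]
\end{lemma}

\begin{proof}
After multiplication by a complex number, $|\arg\zeta_j|\le\theta$ and
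$\min_j|\zeta_j|=1$. Notice that $p>2$ and $1-2/p=\cos\theta$. For $\tau>0$
consider the odd Lipschitz maps of the complex plane
\[
  J(z)=\min\{|z|,\tau\}^{p-2}z,\qquad T(z)=\max\{|z|-\tau,0\}\,\frac{z}{|z|},
  \qquad T(0)=0 .
\]
The first step is to show that, for all complex $a,b$ and $j=1,2$,
\begin{equation}\label{eq:edge}
  \operatorname{Re}\Big[\zeta_j(a-b)\overline{(J(a)-J(b))}\Big]
  \ge\tau^{p-2}\cos\theta\,|T(a)-T(b)|^2 .
\end{equation}
Let $d=a-b\neq0$ and $z=b+yd$ for $0\le y\le1$. Where $0<|z|<\tau$,
\[
  d\,\overline{\frac{\mathrm{d}J(z)}{\mathrm{d}y}}
  =\frac p2|z|^{p-2}|d|^2
   \left(1+\cos\theta\,\frac{d\,\bar z}{\bar d\,z}\right).
\]
The argument of this number is at most $\arcsin(\cos\theta)=\pi/2-\theta$ in
absolute value, so its product with $\zeta_j$ has nonnegative real part. Where
$|z|>\tau$ the same quantity equals $\tau^{p-2}|d|^2$. If $m\le1$ is the measure
of the set of $y$ with $|z|>\tau$, the left side of~\eqref{eq:edge} is therefore
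at least $\tau^{p-2}m|d|^2\cos\theta$. The map $T$ has Lipschitz constant one and
vanishes for $|z|\le\tau$, so $|T(a)-T(b)|\le m|d|$. This
proves~\eqref{eq:edge}.

A dominant matrix is a nonnegative combination of the matrices
$\bm{e}_i\bm{e}_i^T$ and $(\bm{e}_i\pm\bm{e}_j)(\bm{e}_i\pm\bm{e}_j)^T$. Let
$\bu\ne\bm0$ and $\bm{f}=(\zeta_1\bB+\zeta_2\bC)\bu$, and let $J$ and $T$ act on
vectors entry by entry. Applying~\eqref{eq:edge} to each term, with $a=u_i$ and
$b=0$ or $b=\mp u_j$, gives
\begin{equation}\label{eq:test}
  \tau^{p-2}\cos\theta\;T(\bu)^H\bM\,T(\bu)
  \le\operatorname{Re}J(\bu)^H\bm{f}\le\nm{\bm{f}}\sum_{i=1}^N|u_i|^{p-1}.
\end{equation}
Number the entries so that $|u_1|\ge|u_2|\ge\cdots$, and let
$W=\max_ii^{1/p}|u_i|$ be attained at $i=k$. Choose $\tau=|u_k|/2$. Then $k$
entries of $T(\bu)$ have modulus at least $\tau$, and~\eqref{eq:test} yields
\[
  \lmin(\bM)\,2^{-p}W^p\cos\theta
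  \le\nm{\bm{f}}W^{p-1}\sum_{i=1}^Ni^{-1+1/p}
  \le\nm{\bm{f}}W^{p-1}pN^{1/p}.
\]
The lemma follows from $\nm{\bu}\le W$.
\end{proof}

\begin{theorem}\label{thm:inverse}
There is an absolute constant $c>0$ such that, for all $N$,
\[
  c\,N^\alpha\le\sup_{(\bB,\bC)\in\cD_N}\lmin(\bB+\bC)\,\nm{(\bB+\ii\bC)^{-1}}
  \le1100\,N^\alpha .
\]
The lower bound is obtained with nonpositive off-diagonal entries.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper} with $\theta=\pi/4$, for which
$p=4+2\sqrt2$ and $K(\theta)<1100$. For the lower bound it is enough to consider
large $N$. All implied constants below are absolute.

\emph{The network.} Let $\ell_0$ be a large absolute constant and
$L=\lfloor N^{1/4}\rfloor$. For $\ell_0\le\ell\le L$, level $\ell$ consists of
the vertices $(\ell,\psi)$, where $\psi$ runs over $\ell^3$ equally spaced
angles. Put $\gamma_\ell=\sqrt2/\ell$ and $m_\ell=\ell^3-1$, and let
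\[
  F_\ell(\psi)=\sum_{|k|<m_\ell}(1-|k|/m_\ell)e^{\ii k\psi}\ge0
\]
be the Fej\'er kernel. Join $(\ell,\psi)$ to $(\ell+1,\psi')$ with the weight
\[
  \frac{c_\ell\,F_\ell(\psi'-\psi\mp\gamma_\ell)}{\ell^3(\ell+1)^3},
\]
where $c_\ell>0$ is chosen below. Let $\bB$ be the graph Laplacian with the upper
sign and $\bC$ the one with the lower sign. On levels $\ell$ and $\ell+1$, the
average of a trigonometric polynomial of degree less than $\ell^3$ equals its
mean over the circle. Moreover
$e^{\pm\ii\gamma}+\ii e^{\mp\ii\gamma}=(1+\ii)(\cos\gamma\pm\sin\gamma)$. Thus
$\bA$ maps the vector with entries $f_\ell e^{\ii\psi}$ to the vector with
entries
\begin{equation}\label{eq:radial}
  \frac{(1+\ii)e^{\ii\psi}}{\ell^3}
  \Big[c_\ell(f_\ell-a^+_\ell f_{\ell+1})
      +c_{\ell-1}(f_\ell-a^-_{\ell-1}f_{\ell-1})\Big],\qquad \ell<L,
\end{equation}
where the second term is absent for $\ell=\ell_0$ and
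\[
  a^\pm_\ell=(1-1/m_\ell)(\cos\gamma_\ell\pm\sin\gamma_\ell)
  =1\pm\gamma_\ell-\tfrac12\gamma_\ell^2+O(\ell^{-3}).
\]

\emph{A decaying solution.} Let $\beta=\sqrt2-1$, $f_{\ell_0}=1$ and
$f_{\ell+1}=(1-\beta\gamma_\ell)f_\ell$, so that
$f_\ell\asymp\ell^{-(2-\sqrt2)}$. The numbers
\begin{align*}
  d^+_\ell&=a^+_\ell(1-\beta\gamma_\ell)-1
    =(1-\beta)\gamma_\ell-(\beta+\tfrac12)\gamma_\ell^2+O(\ell^{-3}),\\
  d^-_\ell&=1-\beta\gamma_\ell-a^-_\ell
    =(1-\beta)\gamma_\ell+\tfrac12\gamma_\ell^2+O(\ell^{-3})
\end{align*}
are positive if $\ell_0$ is large. The bracket in~\eqref{eq:radial} equals
$-c_\ell f_\ell d^+_\ell+c_{\ell-1}f_{\ell-1}d^-_{\ell-1}$. Set $c_{\ell_0}=1$
and define the other $c_\ell$ by requiring the bracket to vanish for
$\ell>\ell_0$. On level $\ell_0$ add $d^+_{\ell_0}/\ell_0^3$ to the diagonals of
$\bB$ and $\bC$, which cancels the term left there. Consecutive values of
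$c_\ell f_\ell d^+_\ell$ have ratio
\[
  \frac{d^-_\ell}{d^+_\ell}
  =1+\frac{1+\beta}{1-\beta}\gamma_\ell+O(\ell^{-2})
  =1+\frac{2+\sqrt2}{\ell}+O(\ell^{-2}).
\]
Hence $c_\ell f_\ell d^+_\ell\asymp\ell^{2+\sqrt2}$, which gives
$c_\ell\asymp\ell^5$. Also $c_{\ell-1}/c_\ell=1+O(1/\ell)$.

\emph{Truncation.} Delete the rows and columns of level $L$. The matrices remain
dominant and have order at most $L^4\le N$. Fix a $C^2$ function $\chi$ with
$\chi=1$ on $[0,1/2]$ and $\chi(1)=0$. Put $\chi_\ell=\chi(\ell/L)$ and let $\bu$
have entries $\chi_\ell f_\ell e^{\ii\psi}$, so that $\nm{\bu}\ge1$. The vector
$\bA\bu$ vanishes on the levels $\ell\le L/2-1$. On the others the bracket
in~\eqref{eq:radial} becomes
\[
  c_\ell a^+_\ell f_{\ell+1}(\chi_\ell-\chi_{\ell+1})
  +c_{\ell-1}a^-_{\ell-1}f_{\ell-1}(\chi_\ell-\chi_{\ell-1}).
\]
Both coefficients are $c_\ell f_\ell(1+O(1/L))$, while the first and second
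differences of $\chi_\ell$ are $O(L^{-1})$ and $O(L^{-2})$. The bracket is thus
$O(c_\ell f_\ell L^{-2})$, and
\[
  \nm{\bA\bu}=O(f_L)=O(L^{-(2-\sqrt2)})=O(N^{-\alpha}).
\]

\emph{The smallest eigenvalue.} For a real vector $\bm{v}$ let $R_\ell$ be its
root mean square on level $\ell$, with $R_L=0$, and put
$\Delta_\ell=R_\ell-R_{\ell+1}$. The weights of $\bB$ between levels $\ell$ and
$\ell+1$, divided by $c_\ell$, form a probability measure with uniform marginals.
The triangle inequality in $L^2$ of this measure gives
$\bm{v}^T\bM\bm{v}\ge\sum_\ell c_\ell\Delta_\ell^2$. By the Cauchy--Schwarz
inequality, $R_\ell^2\le(2/\ell)\sum_{k\ge\ell}k^2\Delta_k^2$, and so
\[
  \|\bm{v}\|_2^2=\sum_\ell\ell^3R_\ell^2\le2\sum_kk^5\Delta_k^2
  =O(\bm{v}^T\bM\bm{v}).
\]
Therefore $\lmin(\bM)$ is bounded below by an absolute constant. Appending
identity blocks to $\bB$ and $\bC$ brings the order to $N$.
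\end{proof}

\section{Sparse and well conditioned examples}\label{sec:ring}

The examples of Theorem~\ref{thm:inverse} have many entries per row, and their
largest eigenvalue grows with $N$. This section removes both features at the
cost of an arbitrarily small loss in the exponent. The new matrices act as
circulants on an invariant subspace, so that powers of $\bG$ can be estimated as
well.

\subsection{The symbol}

Fix $0<\varphi<\pi/2$ and a large integer $q$. Define positive numbers
$\gamma,\mu,s,\mu'$ by
\[
  \gamma=\frac{2\pi}{q},\qquad \tanh\mu=\frac{\sin\gamma}{\cos\varphi},\qquad
  \sinh s=\sin\varphi\,\sinh\mu,\qquad \mu'=\Big(1-\frac1q\Big)\mu .
\]
Then $\cos\varphi\sinh\mu=\sin\gamma\cosh\mu$, and hence
$\cosh s=\cos\gamma\cosh\mu$. As $q\to\infty$,
\begin{equation}\label{eq:limits}
  \mu\to0,\qquad s/\mu'\to\sin\varphi,\qquad \mu'\cot\gamma\to1/\cos\varphi .
\end{equation}

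\begin{lemma}\label{lem:symbol}
The function $\sigma(w)=\cosh\mu-\cosh w$ has positive real part for
$|\operatorname{Re}w|<\mu$. On the line $\operatorname{Re}w=s$ it satisfies
$|\arg\sigma|\le\varphi$, and $\arg\sigma=\mp\varphi$ exactly at
$w=s\pm\ii\gamma$ modulo $2\pi\ii$. At these points
$\sigma'/\sigma=\mp\ii\cot\gamma$.
\end{lemma}

\begin{proof}
The first claim follows from $|\cosh w|\le\cosh\operatorname{Re}w$. For
$w=s+\ii y$ and $0\le y\le\pi$, the imaginary part of $\sigma$ is
$-\sinh s\sin y\le0$, and the identities above give
\[
  \sin\varphi\operatorname{Re}\sigma+\cos\varphi\operatorname{Im}\sigma
  =\sin\varphi\cosh\mu\,\big(1-\cos(y-\gamma)\big).
\]
This is nonnegative and vanishes only at $y=\gamma$. There, with
$Z=\sin\gamma\cosh\mu-\ii\sinh s$, one finds $\sigma=Z\sin\gamma$ and
$\sigma'=-\ii Z\cos\gamma$. Negative $y$ is handled by conjugation.
\end{proof}

\subsection{The matrices}

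Arrange the levels $\ell=-L^2,\dots,L^2$ on a ring of length $m=2L^2+1$, and put
\[
  r_\ell=\big\lceil R\cosh(\mu'\min\{|\ell|,L\})\big\rceil ,
\]
where $R$ is a large integer depending only on $\varphi$ and $q$. The unknowns are
indexed by triples $(\ell,j,I)$, where $j$ is a residue modulo $q$ and $I$ is one
of the $r_\ell^2$ intervals of the uniform partition of $[0,1]$. Let
$\bm{S}_\pm$ have the entry $r_\ell r_{\ell+1}|I\cap I'|$ in row $(\ell,j,I)$ and
column $(\ell+1,j\pm1,I')$, and zeros elsewhere. For a parameter $0<t\le1$ set
\begin{equation}\label{eq:ring}
  \bH_\pm=\cosh\mu\;\bI-\frac{\bm{S}_\pm+\bm{S}_\pm^T}{2},\qquad
  \bB=\frac{t\,\bH_+}{4\cosh\mu},\qquad \bC=\frac{\bH_-}{4\cosh\mu}.
\end{equation}
The row sums of $\bH_\pm$ are
\[
  \cosh\mu-\frac{r_{\ell+1}+r_{\ell-1}}{2r_\ell}\ge\cosh\mu-\cosh\mu'-\frac1R>0 .
\]
In particular $\nm{\bH_\pm}\le2\cosh\mu$. For large $q$ and $R$ one has
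$r_{\ell\pm1}^2\le2r_\ell^2$, so each interval overlaps at most three intervals
of each adjacent level. The order is $q\sum_\ell r_\ell^2=e^{2\mu'L+O(\ln L)}$.
Given $N$, take the largest $L$ for which the order is at most $N$, and fill up
with scalar blocks $\bB=\bC=1/2$. The result is a pair in $\cS_N(\kappa)$, where
$\kappa$ depends on $\varphi,t,q$ but not on $N$, and
\begin{equation}\label{eq:L}
  \mu'L/\ln N\to1/2\qquad(N\to\infty).
\end{equation}

For a sequence $\bm{y}$ on the ring, let $\bV\bm{y}$ have the entry
$e^{\ii j\gamma}y_\ell/r_\ell$ at $(\ell,j,I)$ and zeros on the scalar blocks.
Let $\bm{E}$ be the cyclic shift, $(\bm{E}\bm{y})_\ell=y_{\ell+1}$. Summing the
lengths $|I\cap I'|$ over $I'$ or over $I$ gives
$\bm{S}_\pm\bV=e^{\pm\ii\gamma}\bV\bm{E}$ and
$\bm{S}_\pm^T\bV=e^{\mp\ii\gamma}\bV\bm{E}^{-1}$. Thus
\begin{equation}\label{eq:intertwine}
  \bH_\pm\bV=\bV\Big(\cosh\mu\;\bI
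   -\tfrac12e^{\pm\ii\gamma}\bm{E}-\tfrac12e^{\mp\ii\gamma}\bm{E}^{-1}\Big).
\end{equation}
When $\bm{E}$ is replaced by $e^w$, the circulant on the right becomes
$\sigma(w\pm\ii\gamma)$.

\begin{lemma}\label{lem:quasi}
Let $\eta>0$ and fix $q$ large enough. For all large $N$ there is a vector $\bu$,
zero on the scalar blocks, with $\nm{\bu}=1$ and, for both signs,
\[
  \nm{\bH_\pm\bu-\sigma(s\pm\ii\gamma)\bu}\le N^{-(1-\sin\varphi)/2+\eta}.
\]
\end{lemma}

\begin{proof}
Take $y_\ell=e^{s\ell}$ for $|\ell|\le L$ and $y_\ell=0$ otherwise.
By~\eqref{eq:intertwine}, the vector $(\bH_\pm-\sigma(s\pm\ii\gamma)\bI)\bV\bm{y}$
vanishes outside the levels with $|\ell|\in\{L,L+1\}$, and there its entries are
$O(e^{-(\mu'-s)L})$. Since $\nm{\bV\bm{y}}\ge1/R$, it is enough to normalize
$\bV\bm{y}$ and to use~\eqref{eq:limits} and~\eqref{eq:L}.
\end{proof}

\begin{corollary}\label{cor:sparse}
For every $\eta>0$ there is $\kappa$ such that, for all large $N$, some pair in
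$\cS_N(\kappa)$ admits a vector $\bu$ with $\nm{\bu}=1$ and
$\nm{\bA\bu}\le N^{-\alpha+\eta}$. In particular
$\nm{\bA^{-1}}\ge N^{\alpha-\eta}$.
\end{corollary}

\begin{proof}
Choose $t=1$ and $\varphi=\pi/4$, so that $(1-\sin\varphi)/2=\alpha$. The numbers
$\sigma(s\pm\ii\gamma)$ have equal moduli and arguments $\mp\pi/4$. Hence
$\sigma(s+\ii\gamma)+\ii\sigma(s-\ii\gamma)=0$, and Lemma~\ref{lem:quasi}
applies.
\end{proof}

\section{Preconditioning with real matrices}\label{sec:real}

The exact inverse of $\bP$, its incomplete Cholesky approximation and its
Chebyshev and Jacobi polynomial approximations are all scalar multiples of real
matrices. A scalar factor does not change a condition number, so the next
theorem covers each of them, for every polynomial degree.

\begin{theorem}\label{thm:real}
Every pair in $\cS_N(\kappa)$ satisfies
$\cond(\bP^{-1}\bA)\le1100\,\kappa^2N^\alpha$. Conversely, for every $\eta>0$
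there is $\kappa$ such that, for all large $N$, some pair in $\cS_N(\kappa)$
satisfies
\[
  \cond(\bm{Z}\bA)\ge N^{\alpha-\eta}
  \qquad\text{for every real nonsingular matrix }\bm{Z}.
\]
\end{theorem}

\begin{proof}
The first claim follows from $\cond(\bP^{-1}\bA)\le\cond(\bM)\cond(\bA)$,
together with~\eqref{eq:varah} and Theorem~\ref{thm:inverse}. For the second, let
$\bm{X}=\bm{Z}\bA$. Since $\bm{Z}$ is real,
$\bm{X}^{-1}\overline{\bm{X}}=\bA^{-1}\overline{\bA}$. Moreover
$\bP=\bA+\ii\overline{\bA}$, so that
\[
  \cond(\bm{X})\ge\nm{\bA^{-1}\overline{\bA}}\ge\nm{\bA^{-1}\bP}-1
  \ge\nm{\bA^{-1}}/\kappa-1 .
\]
It remains to apply Corollary~\ref{cor:sparse} with $\eta/2$ in place of $\eta$.
\end{proof}

\section{The number of iterations}\label{sec:steps}

\subsection{Several steps of MHSS}

Theorem~\ref{thm:real} does not apply to two or more steps of MHSS, which are
considered now. Put $\rho(\varphi)=(1+\tan\varphi)/2$, so that
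$\rho(\pi/8)=\sqrt2/2$ and $\rho(\pi/4)=1$. In the scalar case, \eqref{eq:G}
reads $G=\Phi(B/C)$ with
\[
  \Phi(\xi)=\frac{\omega\xi+\bar\omega}{\xi+1}.
\]

\begin{lemma}\label{lem:lens}
Let $\pi/8\le\varphi<\pi/2$. If $\xi\ne0$ and $|\arg\xi|\le2\varphi$, then
$|\Phi(\xi)|\le\rho(\varphi)$, and equality requires $\arg\xi=-2\varphi$.
Equality holds at $\xi=te^{-2\ii\varphi}$ if $t=1$, and for every $t>0$ if
$\varphi=\pi/8$.
\end{lemma}

\begin{proof}
For $\xi=te^{-\ii\psi}$ and $\tau=(t+1/t)/2\ge1$,
\begin{equation}\label{eq:modulus}
  2|\Phi(\xi)|^2=\frac{\tau+\sin\psi}{\tau+\cos\psi}.
\end{equation}
If $\sin\psi\le\cos\psi$ this is at most $1$. Otherwise it is at most its value
for $\tau=1$, where $|\Phi|=|1+\tan(\psi/2)|/2$. This proves the inequality, and
the claims on equality for $\varphi>\pi/8$. If $\varphi=\pi/8$, then
$\sin\psi\le\cos\psi$ in the whole range, with equality exactly at $\psi=\pi/4$.
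\end{proof}

The worst case history of the error is described by the function
\begin{equation}\label{eq:Gamma}
  \Gamma(\nu)=\inf_{\pi/8\le\varphi<\pi/2}
  \left\{\frac{1-\sin\varphi}{2}+\nu\ln\rho(\varphi)\right\},\qquad\nu\ge0 .
\end{equation}
The derivative in $\varphi$ of the expression in braces has the sign of
$\nu-h(\varphi)$, where $h(\varphi)=\frac12\cos^2\varphi\,(\cos\varphi+\sin\varphi)$.
On $[\pi/8,\pi/2]$ the function $h$ decreases from $\nu_0=0.5576\ldots$ to $0$.
So the minimizer solves $h(\varphi)=\nu$ if $0<\nu\le\nu_0$, and it is
$\varphi=\pi/8$ if $\nu\ge\nu_0$. In the latter case
$\Gamma(\nu)=(c_\star-\nu\ln2)/2$.

\begin{theorem}\label{thm:curve}
For every pair in $\cD_N(\kappa)$, every $n\ge1$ and every
$\varphi\in[\pi/8,\pi/2)$,
\begin{equation}\label{eq:powers}
  \nm{\bG^n}\le8K(\tfrac\pi2-\varphi)\,\kappa\,n\,
  N^{(1-\sin\varphi)/2}\rho(\varphi)^n .
\end{equation}
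In particular, for fixed $\kappa$ and $\nu>0$ and for $n=\lceil\nu\ln N\rceil$,
one has $\nm{\bG^n}\le N^{\Gamma(\nu)+o(1)}$. Conversely, for all $\nu,\eta>0$
there is $\kappa$ such that, for all large $N$, some pair in $\cS_N(\kappa)$
satisfies
\[
  \nm{\bG^n}\ge N^{\Gamma(\nu)-\eta},\qquad n=\lceil\nu\ln N\rceil .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Write $\rho=\rho(\varphi)$ and let $|z|=(1+1/n)\rho$. Then
\[
  (z\bI-\bG)^{-1}=(\zeta_1\bB+\zeta_2\bC)^{-1}\bM,\qquad
  \zeta_1=z-\omega,\quad\zeta_2=z-\bar\omega,\quad|\zeta_j|\ge\rho/n .
\]
Since $z=\Phi(-\zeta_2/\zeta_1)$, Lemma~\ref{lem:lens} shows that
$|\arg(-\zeta_2/\zeta_1)|>2\varphi$. Thus Lemma~\ref{lem:upper} applies with
$\theta=\pi/2-\varphi$, for which $1/p=(1-\sin\varphi)/2$. Dominance gives
$\nm{\bM}\le2$. Cauchy's integral formula and $(1+1/n)^{n+1}\le4$ now
yield~\eqref{eq:powers}.

\emph{Choice of the example.} Let $\varphi$ be the minimizer
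in~\eqref{eq:Gamma}, and let $D$ be the partial derivative of
$\ln|\Phi(te^{-2\ii\varphi})|$ with respect to $\varphi$.
By~\eqref{eq:modulus},
\[
  D=\frac{1}{\cos\varphi\,(\cos\varphi+\sin\varphi)}\quad\text{if }t=1,
  \qquad
  D=\frac{2\sqrt2\,t}{t^2+\sqrt2\,t+1}\quad\text{if }\varphi=\frac\pi8 .
\]
Hence it is possible to arrange that
\begin{equation}\label{eq:match}
  2\nu D=\cos\varphi,
\end{equation}
by taking $t=1$ if $\nu\le\nu_0$ and a suitable $t\in(0,1)$ otherwise. Consider
the pair~\eqref{eq:ring} with these parameters and a large $q$, and put
\[
  g(w)=\Phi\left(\frac{t\,\sigma(w+\ii\gamma)}{\sigma(w-\ii\gamma)}\right),
  \qquad g(w)^n=\sum_{k\in\mathbb{Z}}g_{n,k}e^{kw},\qquad
  \Lambda(x)=\max_{y\in\mathbb{R}}\ln|g(x+\ii y)| .
\]
The function $g$ is analytic and $2\pi\ii$-periodic in
$|\operatorname{Re}w|<\mu$. By Lemmas~\ref{lem:symbol} and~\ref{lem:lens},
$\Lambda(s)=\ln\rho$, and for $x=s$ the maximum is attained only at $y=0$ modulo
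$2\pi$. The maximum over a compact set of a continuously differentiable family
is differentiable wherever the maximizer is unique, and its derivative is the
partial derivative at the maximizer~\cite{Danskin}. For real $x$ the argument of
$\Phi$ in $g(x)$ has modulus $t$, so the last claim of Lemma~\ref{lem:symbol}
gives
\[
  \Lambda'(s)=D\cot\gamma .
\]

\emph{A large coefficient.} Cauchy's inequality reads
$|g_{n,k}|\le e^{n\Lambda(x)-kx}$ for $|x|<\mu$. Choose $\varepsilon>0$ so small
that $\Lambda(s\pm\varepsilon)\le\ln\rho\pm\varepsilon\Lambda'(s)+\varepsilon/2$.
Then
\[
  |g_{n,k}|e^{ks}\le\rho^n\exp\big(n\varepsilon/2-\varepsilon|k-n\Lambda'(s)|\big).
\]
The terms with $|k-n\Lambda'(s)|>n$ therefore contribute $o(\rho^n)$ to the sum
$\sum_kg_{n,k}e^{ks}=g(s)^n$, whose modulus is $\rho^n$. For large $N$ there is
consequently an index $k$ with
\begin{equation}\label{eq:coef}
  |k-nD\cot\gamma|\le n,\qquad |g_{n,k}|\ge\frac{\rho^ne^{-ks}}{4n+2}.
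\end{equation}
For large $q$ this index is positive, and both $n$ and $k$ are $O(L)$.

\emph{Return to the matrix.} By~\eqref{eq:intertwine},
$\bG^n\bV=\bV\sum_lg_{n,l}\bm{E}^l$. Let $\bm{y}$ have the single nonzero entry
$y_k=r_k$, so that $\nm{\bV\bm{y}}=1$. The entries of $\bG^n\bV\bm{y}$ on level
$0$ give
\[
  \nm{\bG^n}\ge\frac{r_k}{R}\,\Big|\sum_{j\in\mathbb{Z}}g_{n,k+jm}\Big| .
\]
Since $m>2L^2$, Cauchy's inequality at $x=\pm s$ bounds the terms with $j\ne0$ by
$e^{O(L)-sL^2}$ in total. This is negligible compared with~\eqref{eq:coef}, and
so
\[
  \ln\nm{\bG^n}\ge n\ln\rho+\mu'\min\{k,L\}-sk-O(\ln\ln N).
\]
Let first $N\to\infty$ and then $q\to\infty$. By~\eqref{eq:limits},
\eqref{eq:L}, \eqref{eq:match} and~\eqref{eq:coef}, the ratios $\mu'k/\ln N$ and
$\mu'L/\ln N$ approach $1/2$, while $sk/\ln N$ approaches $(\sin\varphi)/2$. For
a fixed large $q$ and all large $N$, the right side is therefore at least
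$(\Gamma(\nu)-\eta)\ln N$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $c>0$ and $n=\lceil c\log_2N\rceil$.
\begin{itemize}
\item If $c>c_\star$, then $\nm{\bG^n}\to0$ and $\cond(\bI-\bG^n)\to1$ as
      $N\to\infty$, uniformly on $\cD_N(\kappa)$ for each fixed $\kappa$.
\item If $c<c_\star$, there are $\kappa$ and $\eta>0$ such that, for all large
      $N$, both quantities exceed $N^\eta$ for some pair in $\cS_N(\kappa)$.
\end{itemize}
\end{corollary}

\begin{proof}
The function $\Gamma$ is concave, $\Gamma(0)=0$, and
$\Gamma(\nu)=(c_\star-\nu\ln2)/2$ for $\nu\ge\nu_0$. As $\nu_0<c_\star/\ln2$, it
is positive for $0<\nu<c_\star/\ln2$ and negative for larger $\nu$.
Theorem~\ref{thm:curve} with $\nu=c/\ln2$ gives the claims on $\nm{\bG^n}$. If
$\nm{\bG^n}<1$, the condition number is at most
$(1+\nm{\bG^n})/(1-\nm{\bG^n})$. It is always at least $(\nm{\bG^n}-1)/2$,
because the eigenvalues of $(\bI-\bG^n)^{-1}$ have modulus at least $1/2$.
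\end{proof}

\begin{remark}
Some values of~\eqref{eq:Gamma} are listed below. The maximum is
$\Gamma(\sqrt2/4)=\alpha$. In the worst case the error thus grows by nearly
$N^\alpha$ before it begins to decrease.
\begin{center}
\begin{tabular}{c|cccccc}
$\nu=n/\ln N$ & $0$ & $0.096$ & $0.171$ & $0.354$ & $0.558$ & $0.891$\\ \hline
$\Gamma(\nu)$ & $0$ & $0.089$ & $0.120$ & $0.146$ & $0.115$ & $0$
\end{tabular}
\end{center}
\end{remark}

\subsection{COCG, COCR and other Krylov methods}

With the exact preconditioner $\bP$ and a zero initial guess, the first $n$
iterates of COCG, COCR and GMRES lie in
\[
  \mathcal{K}_n=\operatorname{span}
  \{(\bP^{-1}\bA)^j\bP^{-1}\bm{b}\;:\;0\le j<n\}.
\]
By Corollary~\ref{cor:threshold}, for fixed $\kappa$ this space contains an
accurate approximation once $n$ is of order $\log N$. No choice of coefficients
improves that order.

\begin{theorem}\label{thm:krylov}
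There are absolute constants $\kappa$ and $c>0$ such that, for all large $N$,
some system $\bA\bm{x}=\bm{b}$ with $(\bB,\bC)\in\cS_N(\kappa)$ satisfies
\[
  \nm{\bm{x}-\bm{y}}>\tfrac12\nm{\bm{x}}
  \qquad\text{for all }\bm{y}\in\mathcal{K}_n,\quad n=\lfloor c\ln N\rfloor .
\]
\end{theorem}

\begin{proof}
Corollary~\ref{cor:sparse} provides an absolute $\kappa$, a pair of order $N-n-1$
and a vector $\bu$ with $\nm{\bu}=1$ and $\nm{\bA\bu}\le N^{-1/10}$. Append the
scalar blocks $\bB=t_k$, $\bC=1-t_k$, where $t_k=\frac14+\frac{k}{2n}$ for
$0\le k\le n$. On them $\bG$ equals $z_k=\frac12+\ii(t_k-\frac12)$. Let
$\bm{x}=(\bu,1,\dots,1)$ and $\bm{b}=\bA\bm{x}$.

For $\bm{y}\in\mathcal{K}_n$ one has $\bm{x}-\bm{y}=f(\bG)\bm{x}$, where $f$ is a
polynomial of degree at most $n$ with $f(1)=1$. If $|f(z_k)|>1$ for some $k$,
there is nothing to prove. Otherwise Lagrange's formula bounds the sum of the
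moduli of the coefficients of $f$ by
\[
  \sum_{k=0}^n\frac{2^n(2n)^n}{k!\,(n-k)!}=\frac{(8n)^n}{n!}\le(8e)^n .
\]
On the first block $(\bI-\bG)\bu=\bP^{-1}\bA\bu$, so~\eqref{eq:varah} gives
$\nm{\bG^j\bu-\bu}\le j\kappa^jN^{-1/10}$. Therefore
$\nm{f(\bG)\bu-\bu}\le n(8e\kappa)^nN^{-1/10}$, which tends to zero if
$10c\ln(8e\kappa)<1$.
\end{proof}

\section{Rounding errors}\label{sec:stab}

The examples also limit what a stability analysis in the maximum norm can
achieve. The first limit concerns the problem itself and holds for every solver.

\begin{remark}
In Corollary~\ref{cor:sparse} let $\bm{x}$ be the vector of ones. All entries of
$\bm{b}=\bA\bm{x}$ have modulus at least $1/\kappa$. The perturbation
$\delta\bA\bu/(\kappa\nm{\bA\bu})$ changes each of them by a relative amount at
most $\delta$, and it changes an entry of $\bm{x}$ by at least
$\delta N^{\alpha-\eta}/\kappa$.
\end{remark}

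The second limit concerns the Jacobi preconditioner $s_k(\bM)$ of~\cite{BF}. In
terms of the classical Jacobi polynomials it is given by
$1-\lambda s_k(\lambda)=P^{(1,0)}_{k+1}(1-2\lambda)/(k+2)$. With local errors
$\bm{\varrho}^{(k)}$, its evaluation on a vector $\bm{v}$ is modelled
in~\cite[Section~6]{BF} as
\begin{gather*}
  \bm{w}^{(0)}=a'_0\bm{v}+\bm{\varrho}^{(0)},\qquad
  \bm{w}^{(1)}=a'_1\bM\bm{v}+b'_1\bm{v}+\bm{\varrho}^{(1)},\\
  \bm{w}^{(k)}=a'_k(\bM\bm{w}^{(k-1)}-\bm{v})+b'_k\bm{w}^{(k-1)}
     +c'_k\bm{w}^{(k-2)}+\bm{\varrho}^{(k)},
\end{gather*}
where $|a'_k|\le4$ and $\nm{\bm{\varrho}^{(k)}}\le\delta$. The bound stated there
for $\bm{e}^{(n)}=\bm{w}^{(n)}-s_n(\bM)\bm{v}$ is a constant times $\delta Nn$.
Any dimension free Euclidean estimate gives $\sqrt N$ in place of $N$. In this
error model no smaller power is possible, even if an arbitrary polynomial in $n$
is allowed as a factor.

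\begin{theorem}
For every $0<\beta<1/2$ there is $\kappa$ with the following property. For all
large $N$ and all $\delta>0$ there are a pair in $\cS_N(\kappa)$, a degree
$n=O(\log N)$ and local errors of maximum norm at most $\delta$ such that
$\nm{\bm{e}^{(n)}}\ge\delta N^\beta/8$.
\end{theorem}

\begin{proof}
Choose $\varphi$ with $(1-\sin\varphi)/2>\beta$, and in~\eqref{eq:ring} take both
$\bB$ and $\bC$ equal to $\bH_+/(4\cosh\mu)$. Lemma~\ref{lem:quasi} gives a
nonreal $\lambda$, independent of $N$, and a vector $\bu$ with $\nm{\bu}=1$ such
that $\bm{d}=\bM\bu-\lambda\bu$ satisfies $\nm{\bm{d}}\le N^{-\beta}$.

Two classical facts are needed \cite[Theorems~7.32.1 and~8.21.7]{Szego}. First,
$|P^{(1,0)}_k|\le k+1$ on $[-1,1]$, so that $\|s_k(\bM)\|_2\le2\kappa$. Second,
$|P^{(1,0)}_k|$ grows exponentially with $k$ at each fixed point outside
$[-1,1]$. Hence the first index $n$ with $|s_n(\lambda)|\ge N$ is $O(\log N)$.

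Take $\bm{v}=\bu$, $\bm{\varrho}^{(0)}=\bm0$, $\bm{\varrho}^{(1)}=-a'_1\bm{d}$ and
$\bm{\varrho}^{(k)}=-a'_ks_{k-1}(\lambda)\bm{d}$ for $2\le k\le n$. By induction
$\bm{w}^{(k)}=s_k(\lambda)\bu$. The local errors have norm at most
$4N^{1-\beta}$, whereas $\nm{\bm{e}^{(n)}}\ge N-2\kappa\sqrt N\ge N/2$. Since
$\bm{e}^{(n)}$ is a linear function of the local errors, they can be rescaled by
$\delta/(4N^{1-\beta})$.
\end{proof}

\section{Conclusions}\label{sec:concl}

When the real and imaginary parts of a complex symmetric matrix are dominant,
the worst maximum norm of the inverse, normalized by $\lmin(\bB+\bC)$, has exact
order $N^{(2-\sqrt2)/4}$. Up to an arbitrarily small loss in the exponent, this
growth occurs for sparse and well conditioned M-matrices. The size independent
condition number of~\cite{BF} therefore has no counterpart in the maximum norm,
and no real left preconditioner has a better worst case exponent than one step
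of MHSS. A bounded condition number is recovered at the threshold of
$(1-\sin\frac\pi8)\log_2N$ steps, in the sense of
Corollary~\ref{cor:threshold}, and Krylov acceleration can change only the
constant in the number of iterations. The best such constant is not determined
here, nor are the exact exponents for a prescribed value of $\kappa$.

\end{document}
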